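# Instance-Optimal Unlearning Certificates Using Cancellation Across Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-instance unlearning calibrates its noise by adding up the norms of the gradients that the deleted data contributed during training. Gradients from the same iteration can therefore cancel, while gradients from different iterations never do. We ask how much noise the history of these gradients really requires, and answer the question for deterministic training on smooth convex objectives. We give a recursion on one vector and one scalar whose output is a valid certificate. It never exceeds the sum of norms, and after $T$ iterations it can be smaller by a factor of order $\sqrt T$. It is also optimal history by history: on any nondegenerate run in dimension at least 24, no valid rule based on the history can use a quarter of its noise. Up to the same factor, the certificate equals the length of the cumulative gradient path after total-variation denoising. Finally, $O(\log(1/\delta))$ scalars per training point suffice to estimate this quantity within a constant factor for a group named after training.

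## 1 Introduction

A model can be certified to have forgotten some of its training data by fine-tuning it on the remaining data with added noise. The noise must cover the distance to the model that retraining would have produced. That distance is unknown, so the accuracy of the released model depends on how well it can be bounded.

Benarroch, Atif and Cappé (2026a) proposed to bound it separately for each request. Let $g_k$ be the contribution of the deleted data to update $k$, and let $c$ be the contraction factor of a gradient step. For deterministic training, their noise level is proportional to
$$\tilde N=\sum_{k<T}c^{T-1-k}\|g_k\|. \tag{1}$$
When a group is deleted, $g_k$ is the sum of its gradients at step $k$, so members that pull in opposite directions offset one another. They do so only within a batch. Two opposite gradients cost nothing if they are processed together, and are both charged in full if they are processed one step apart.

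We ask whether cancellation across iterations can be certified and, more precisely, *what is the least noise that the history $(g_k)$ justifies*. Moving the norm outside the sum in (1) is not valid, because the retained data may damp or rotate a perturbation before its opposite arrives. However, a convex gradient step cannot rotate a vector without shortening it. We show that this constraint determines the answer.

Our first result is an online replacement for (1) that is valid and never larger (Theorem 4.1). Our second is that it is optimal for each history, within a factor that tends to $1+2\sqrt2$ in high dimension (Theorem 4.2). Both proofs go through one geometric quantity. The sum (1) is the length of the path traced by the cumulative gradients, and the optimal certificate is the length of that path after denoising. Our third result is a linear sketch of this quantity, so that groups need not be known at training time (Theorem 4.3).

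Section 5 draws the consequences. Sustained oscillations cancel when their period is below about $\sqrt T$. Orthogonal unit gradients cost $T^{3/4}$. In long mini-batch runs, the cost of a random group of $R$ points falls from order $R$ to order $\sqrt R$. Conversely, (1) is already optimal up to a constant when the gradient direction turns slowly, as it does for a single point in logistic regression. The appendix contains the proofs.

## 2 Related Work

**Calibrating unlearning noise.** We use the per-instance version, due to Benarroch et al. (2026a), of the definition of Sekhari et al. (2021). The mechanism is noisy fine-tuning (Chien et al., 2024), analyzed through amplification by iteration (Feldman et al., 2018; Bok et al., 2024). Benarroch et al. (2026b) treat sequences of group requests with a bound that is linear in the group size. Other data-dependent calibrations use the retain set (Heinzler et al., 2026) or residual bounds specific to the deleted records (Kuang and Xia, 2026). Dolgova and Stich (2026) take the distance to the retrained model as an input. Gunn (2026) sketches a training run to predict the effect of deletions, under a stability assumption. We know of no earlier certificate that is optimal for each gradient history.

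**Perturbed gradient descent.** Adding the norms of the perturbations is the standard argument in algorithmic stability (Hardt et al., 2016) and for inexact fixed-point iterations (Liang et al., 2016). That errors with small partial sums do less harm is the idea behind error feedback (Stich and Karimireddy, 2020) and gradient balancing (Lu et al., 2022). Performance estimation (Taylor et al., 2017) computes worst cases of this kind through semidefinite programs that grow with $T$. We obtain a two-sided formula for every error sequence, and a recursion that attains it.

**Techniques.** Enclosing an unknown state recursively goes back to Schweppe (1968). Our comparison with the offline optimum adapts the potential argument that Argue et al. (2020) use for the move-towards-minimizer rule of Bansal et al. (2015). The denoising problem is a variant of that of Rudin et al. (1992). Slowly turning projections are a classical source of lower bounds; see, e.g., Evron et al. (2022). The analysis of our sketch uses a weak-type counting argument in the style of Cohen et al. (2003).

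## 3 Certified Per-Instance Unlearning

### 3.1 Problem Setting

There are $n$ training points with convex losses $\ell_i:\mathbb R^p\to\mathbb R$. They are partitioned into $n_b$ batches, visited cyclically; full-batch training is the case $n_b=1$. Let $B_k$ be the batch of step $k$, and let $F_k$ be the sum of its losses and of a possible regularizer. For a forget set $I$, the retain objective is $f_k=F_k-\sum_{i\in I\cap B_k}\ell_i$. We call the family $(F_k,f_k)$ an *instance*.

**Assumption 3.1.** All $F_k$ and $f_k$ are $L$-smooth and $m$-strongly convex, with $0\le m<L$. The step size is $\eta=1/L$, and $c:=1-\eta m\in(0,1]$.

**Learning.** Starting from $\theta_0=\theta'_0$, training and hypothetical retraining follow
$$\theta_{k+1}=\theta_k-\eta\nabla F_k(\theta_k),\qquad \theta'_{k+1}=\theta'_k-\eta\nabla f_k(\theta'_k),\qquad k<T .$$

**Unlearning.** Both trajectories then take $K\ge1$ steps $\theta\mapsto\theta-\eta\nabla f_k(\theta)+\sqrt{2\eta}\,\sigma\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors.

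**Definition 3.2 (Per-instance unlearning; Benarroch et al., 2026a).** The level $\sigma$ gives $(\varepsilon,\delta)$ per-instance unlearning if, for every measurable $S$,
$$\mathbb P(\theta_{T+K}\in S)\le e^\varepsilon\,\mathbb P(\theta'_{T+K}\in S)+\delta .$$

As in that work, the level may depend on the request and is the same on both sides.

For two Gaussians with identity covariance and means at distance $\mu$, the smallest admissible $\delta$ is $\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2)$, where $\Phi$ is the normal distribution function. This value is attained by a half-space and increases strictly with $\mu$ (Dong et al., 2022). Let $\mu_\star$ be the distance at which it equals the target $\delta$, and set
$$\sigma(C):=\frac{c^K\,C}{\mu_\star\sqrt{2\eta\sum_{j<K}c^{2j}}}.$$

**Lemma 3.3 (Amplification from an initial gap).** If $\|\theta_T-\theta'_T\|\le C$, then every $\sigma\ge\sigma(C)$ gives $(\varepsilon,\delta)$ per-instance unlearning.

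This is Proposition B.1 of Benarroch et al. (2026a), applied with one noiseless learning step of sensitivity $C$. It rests on Bok et al. (2024), and Appendix I of the former paper covers maps that vary with $k$.

### 3.2 Gradient Histories

The *history* of a request is the sequence
$$g_k:=\eta\sum_{i\in I\cap B_k}\nabla\ell_i(\theta_k),\qquad k<T .$$
It is observed during training. Write $\bar g_k:=c^{T-1-k}g_k$ for the discounted history, and $G_k:=\sum_{j<k}\bar g_j$, $0\le k\le T$, for its cumulative path.

For a path $Y=(Y_0,\dots,Y_T)$, let $\operatorname{len}(Y):=\sum_{k<T}\|Y_{k+1}-Y_k\|$ and $\|Y\|_2^2:=\sum_k\|Y_k\|^2$. Then $\tilde N=\operatorname{len}(G)$. We define the *denoised length*
$$M(g):=\min_{Y:\ Y_0=G_0,\ Y_T=G_T}\ \Big\{\operatorname{len}(Y)+\sqrt8\,\|G-Y\|_2\Big\}. \tag{2}$$
It is a norm on histories, and the choice $Y=G$ gives $M(g)\le\tilde N$.

## 4 Accounting with Cancellation

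### 4.1 An Online Certificate

Start from $u_0=0\in\mathbb R^p$ and $C_0=0$, and iterate
$$h_k=\frac{c\,C_k}{C_k+\|u_k\|}\,u_k,\qquad u_{k+1}=h_k+g_k,\qquad C_{k+1}=c\,C_k+\|h_k+g_k\|-\|h_k\|, \tag{3}$$
with $h_k=0$ if $u_k=0$. The vector $u_k$ is a momentum buffer that sets its own decay rate. A new gradient is charged for the amount by which it lengthens the buffer, and this charge can be negative.

**Theorem 4.1 (Certified unlearning with cancellation).** Under Assumption 3.1,
$$\|\theta_T-\theta'_T\|\ \le\ C_T\ \le\ M(g)\ \le\ \tilde N .$$
In particular, the level $\sigma(C_T)$ gives $(\varepsilon,\delta)$ per-instance unlearning.

The recursion has no tuning parameter and does not use $T$. It takes $O(p)$ memory and $O(p)$ operations per step for each tracked point or group. For scalar linear predictors, $u_k$ stays in the span of the deleted features, so a single point needs only one more scalar than (1).

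The improvement uses convexity and the step size $1/L$, which is also the choice of Benarroch et al. (2026a). Contractivity alone would not suffice, since a rotation scaled by $c$ can align the current gap with each new gradient and so attain $\tilde N$.

### 4.2 Optimality for Each History

Call a run *nondegenerate* if its objectives are $C^2$ and, when training on the full data is continued for $K$ more steps, the iterates $\vartheta_0,\dots,\vartheta_{T+K-1}$ are distinct and satisfy $m\,\mathrm{Id}\prec\nabla^2F_k(\vartheta_k)\prec L\,\mathrm{Id}$. Let
$$\gamma_p:=(1+2\sqrt2)\,\frac p{p-1},$$
which is less than 4 for $p\ge24$.

**Theorem 4.2 (Instance optimality).** Let $p\ge2$.

(i) Every history satisfies $C_T\ge M(g)/\gamma_p$.

(ii) Let $g$ be the history of a nondegenerate run satisfying Assumption 3.1, and let $0<\sigma<\sigma(M(g))/\gamma_p$. Then there is an instance satisfying Assumption 3.1, with convex deleted losses and the same batch schedule, initialization and history, for which $\sigma$ does not give $(\varepsilon,\delta)$ per-instance unlearning.

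Hence any rule that maps histories to noise levels, and is valid under Assumption 3.1, must use at least $\sigma(C_T)/\gamma_p$ on this run. This holds even if the rule stores the whole history and has unlimited computing time. If each step has its own batch, every sequence is the history of a nondegenerate run: take $F_k=\frac{m+L}4\|\cdot\|^2$, $\theta_0\ne0$, and linear deleted losses.

One could also use the history to correct the model before adding noise, as in amnesiac unlearning (Graves et al., 2021). Appendix B.3 shows that any such correction still requires the level $\frac12\sigma\big(M(g)/\gamma_p-\|g_{T-1}\|\big)$. These lower bounds do not cover methods that use Hessians or further information about the losses.

### 4.3 Groups Named After Training

Recursion (3) is nonlinear, so it must know the group in advance. For other groups, Benarroch et al. (2026a) add the individual certificates, which discards all cancellation. A linear sketch recovers it, both across points and across time.

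**Theorem 4.3 (Sketching the optimal certificate).** There is an absolute constant $A_0$ with the following property. For $\delta_s\in(0,\frac12)$, there are $Q=O(\log(1/\delta_s))$ random sequences $(\zeta^{(q)}_k)_{k<T}$ in $\mathbb R^p$, whose law depends only on $T$ and $p$. Suppose that training stores, for each point $i$, the $Q$ scalars
$$Z_i^{(q)}=\sum_{k<T:\ i\in B_k}c^{T-1-k}\,\eta\,\big\langle\zeta_k^{(q)},\nabla\ell_i(\theta_k)\big\rangle .$$
For every forget set $I$ chosen independently of $\zeta$, the sums $\sum_{i\in I}Z_i^{(q)}$ determine a number $\widehat M$ such that
$$\mathbb P\big(M(g)\le\widehat M\le A_0M(g)\big)\ge1-\delta_s .$$
Under Assumption 3.1, the level $\sigma(\widehat M)$ gives $(\varepsilon,\delta+\delta_s)$ per-instance unlearning.

The storage per point does not depend on $n$, $p$, $T$ or the group size. Each stored scalar costs one inner product per visit of the point. The request may depend on the data and on the trained model.

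Our proof gives $A_0<2\times10^5$, so the theorem is a statement about orders of magnitude. Section 5 describes a sketch with small constants for a fixed time scale.

## 5 When Does Cancellation Help?

For a window length $w$, take $Y_k=G_{w\lfloor k/w\rfloor}$ for $k<T$ in (2). This gives
$$M(g)\le\sum_{\text{windows }W}\Big\|\sum_{k\in W}\bar g_k\Big\|+\Big(8\sum_{k<T}\|G_k-G_{w\lfloor k/w\rfloor}\|^2\Big)^{1/2}. \tag{4}$$
Gradients in one window thus cancel as if they shared a batch, at the price of the second term. For fixed $w$, the two terms are a sum of Euclidean norms and a Euclidean norm of linear functions of $g$. Cauchy and Gaussian projections (Indyk, 2006) estimate them within a factor $1+\alpha$, using $O(\alpha^{-2}\log(1/\delta_s))$ scalars per point.

**Proposition 5.1 (Three regimes).**

(i) *Slowly turning gradients.* Let $\|v_k\|\le1$ and $\langle v_k,g_k\rangle=\|g_k\|$, and put $\Theta=\sum_k\|v_k-v_{k-1}\|^2$. Then $M(g)\ge\tilde N\min\{1,\sqrt{8/\Theta}\}$.

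(ii) *Oscillating gradients.* Let $c=1$ and $g_k=(-1)^{\lfloor k/w\rfloor}e$, where $\|e\|=1$ and $2w$ divides $T$. Then
$$\tfrac12\min\{T,w\sqrt T\}\le M(g)\le3\min\{T,w\sqrt T\}.$$

(iii) *Orthogonal gradients.* If $c=1$ and the $g_k$ are orthonormal, then $T^{3/4}\le M(g)\le7\,T^{3/4}$.

In (ii) and (iii), $\tilde N=T$. Since $\Theta\le4T$, part (i) shows that the gain of order $\sqrt T$ obtained in (ii) with $w=1$ is the largest possible. It also shows that $M(g)=\tilde N$ for one point in binary logistic regression, whose gradient has a fixed direction. The main gains concern groups spread over several batches.

**Corollary 5.2 (Groups under mini-batch training).** Let the batches have equal size, let $T=En_b$, and suppose that $\eta\|\nabla\ell_i(\theta_k)\|\in[\underline\Delta,\Delta]$ for all $k<T$ and $i\in B_k$.

(i) For every group of $R$ points,
$$M(g)\le\sum_{\text{epochs }W}\Big\|\sum_{k\in W}\bar g_k\Big\|+R\Delta\sqrt{8\min\{T,L/m\}} .$$

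(ii) Let $c=1$ and $R\le n_b$, and delete each point independently with probability $R/n$. Let $g^{\rm all}$ be the history of the whole dataset. Then
$$\mathbb E\,C_T\le\frac Rn M(g^{\rm all})+7\Delta\sqrt R\,E\max\Big\{1,\Big(\frac{n_b}E\Big)^{1/4}\Big\},\qquad\text{whereas}\qquad\mathbb E\,\tilde N\ge\frac{\underline\Delta\,R\,E}{3}.$$

Without a regularizer, the cumulative path of $g^{\rm all}$ is $\theta_0-\theta_k$. By (i), $M(g^{\rm all})=o(E)$ whenever the gradients stay bounded and the movement per epoch tends to zero. The long-run cost per epoch is then $O(\Delta\sqrt R)$, against $\Omega(\underline\Delta R)$ for (1).

## 6 Conclusion

For deterministic smooth convex training, the noise that a gradient history requires is its denoised length, up to a small constant. This quantity can be tracked online, and it can be sketched before the request is known. Three questions remain. The best competitive ratio of an online certificate is unknown, and so is the best constant for a small sketch. We also do not know the optimal certificate under noisy training, where the training noise should receive credit as well.

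## References

- Argue, C. J., Gupta, A., and Guruganesh, G. (2020). Dimension-free bounds for chasing convex functions. arXiv:2005.14058.
- Bansal, N., Gupta, A., Krishnaswamy, R., Pruhs, K., Schewior, K., and Stein, C. (2015). A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*.
- Benarroch, H., Atif, J., and Cappé, O. (2026a). Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.
- Benarroch, H., Atif, J., and Cappé, O. (2026b). Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.
- Bok, J., Su, W., and Altschuler, J. (2024). Shifted interpolation for differential privacy. arXiv:2403.00278.
- Chien, E., Wang, H., Chen, Z., and Li, P. (2024). Langevin unlearning. *NeurIPS*.
- Cohen, A., Dahmen, W., Daubechies, I., and DeVore, R. (2003). Harmonic analysis of the space BV. *Rev. Mat. Iberoamericana*.
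- Dolgova, P. and Stich, S. (2026). Sequential subspace noise injection prevents accuracy collapse in certified unlearning. arXiv:2601.05134.
- Dong, J., Roth, A., and Su, W. (2022). Gaussian differential privacy. *JRSS B*.
- Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.
- Graves, L., Nagisetty, V., and Ganesh, V. (2021). Amnesiac machine learning. *AAAI*.
- Gunn, S. (2026). How to sketch a learning algorithm. arXiv:2604.07328.
- Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better. *ICML*.
- Heinzler, C., Malihi, K., and Sanyal, A. (2026). Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172.
- Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*.
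- Kuang, Q. and Xia, Y. (2026). Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.
- Liang, J., Fadili, J., and Peyré, G. (2016). Convergence rates with inexact non-expansive operators. *Math. Programming*.
- Lu, Y., Guo, W., and De Sa, C. (2022). GraB: finding provably better data permutations than random reshuffling. *NeurIPS*.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Rudin, L., Osher, S., and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D*.
- Schweppe, F. (1968). Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Trans. Automatic Control*.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. (2021). Remember what you want to forget. *NeurIPS*.
- Stich, S. and Karimireddy, S. P. (2020). The error-feedback framework. *JMLR*.
- Taylor, A., Hendrickx, J., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Programming*.

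## A Proof of Theorem 4.1

Write $\beta_k=C_k/(C_k+\|u_k\|)$, with $\beta_k=1$ if $u_k=0$, and $r_k=C_k-\|u_k\|$. Then $\beta_k\|u_k\|=(1-\beta_k)C_k$, and (3) gives
$$r_{k+1}=cC_k-\|h_k\|=c\beta_kC_k. \tag{5}$$
By induction, $r_k\ge0$ and $\beta_k\in[\frac12,1]$.

### A.1 Validity

Let $d_k=\theta'_k-\theta_k$. We prove by induction that $\|d_k-u_k\|\le r_k$, which implies $\|d_T\|\le C_T$. The case $k=0$ is trivial.

The map $\phi_k(\theta)=\theta-\eta\nabla f_k(\theta)$ is the gradient of the convex $c$-smooth function $\frac12\|\theta\|^2-\eta f_k(\theta)$. Put $e=(\phi_k(\theta'_k)-\phi_k(\theta_k))/c$, so that $d_{k+1}=ce+g_k$. Cocoercivity (Nesterov, 2004, Theorem 2.1.5) and the induction hypothesis give
$$\|e\|^2\le\langle e,d_k\rangle\le\langle e,u_k\rangle+r_k\|e\| .$$
Drop the index $k$ and note that $\beta r=(2\beta-1)C$. Then
$$\begin{aligned}\|e-\beta u\|^2&\le\|e\|^2-2\beta\big(\|e\|^2-r\|e\|\big)+\beta^2\|u\|^2\\&=(2\beta-1)\big(2C\|e\|-\|e\|^2\big)+(1-\beta)^2C^2\\&\le(2\beta-1)C^2+(1-\beta)^2C^2=\beta^2C^2 .\end{aligned}$$
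By (5), $\|d_{k+1}-u_{k+1}\|=c\|e-\beta_ku_k\|\le r_{k+1}$. This completes the induction, and Lemma 3.3 gives the unlearning guarantee.

### A.2 Comparison with the Denoised Length

The variables $c^{T-k}(u_k,C_k)$ obey (3) with contraction factor 1 and inputs $\bar g_k$. We may therefore assume $c=1$. Let $s_k=\|u_k\|-\|h_k\|=(1-\beta_k)\|u_k\|$. By (5),
$$r_{k+1}=r_k+s_k,\qquad s_kr_{k+1}=\beta_k\|u_k\|\cdot(1-\beta_k)C_k=\|h_k\|^2. \tag{6}$$

Fix an admissible path $Y$ in (2) and let $z=G-Y$. Define
$$y_k=s_k\min\{1,\|z_k\|^2/\|h_k\|^2\},$$
with $y_k=0$ if $u_k=0$.

**Claim.** $\|h_k-z_k\|\le\|u_k-z_k\|-s_k+2y_k$.

If $\|z_k\|\ge\|h_k\|$, then $y_k=s_k$ and the claim is the triangle inequality.

Otherwise, let $x=tu_k/\|u_k\|$ with $t\in[\|h_k\|,\|u_k\|]$. The derivative of $\|x-z_k\|$ in $t$ is $\cos\alpha$, where $\alpha$ is the angle between $x$ and $x-z_k$. This angle is acute because $t>\|z_k\|$. The line through $x$ and $z_k$ lies at distance $t\sin\alpha$ from the origin, so $t\sin\alpha\le\|z_k\|$. Hence
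$$\cos\alpha\ge\cos^2\alpha\ge1-\|z_k\|^2/\|h_k\|^2 .$$
Integrating over $t$ gives $\|u_k-z_k\|-\|h_k-z_k\|\ge s_k-y_k$, which proves the claim.

Now $u_{k+1}-z_{k+1}=h_k-z_k+(Y_{k+1}-Y_k)$. Sum the claim over $k$, using $u_0=z_0=z_T=0$ and $\sum_ks_k=r_T$:
$$C_T=\|u_T\|+r_T\le\operatorname{len}(Y)+2\sum_{k<T}y_k .$$
Let $U_k=\sum_{j<k}y_j$. Since $y_j\le s_j$, we have $U_k\le r_k$. By (6),
$$U_{k+1}^2-U_k^2\le2y_kU_{k+1}\le2y_kr_{k+1}\le2\|z_k\|^2 .$$
Thus $2U_T\le\sqrt8\,\|z\|_2$. Minimizing over $Y$ gives $C_T\le M(g)$. ∎

## B Proof of Theorem 4.2

### B.1 Duality and Turning Projections

**Lemma B.1 (Dual formula).**
$$M(g)=\max\Big\{\sum_{k<T}\langle v_k,\bar g_k\rangle:\ \|v_k\|\le1,\ \ \sum_{k=1}^{T-1}\|v_k-v_{k-1}\|^2\le8\Big\}.$$

*Proof.* With $z=G-Y$ and $z_0=z_T=0$, summation by parts gives
$$\operatorname{len}(Y)=\max_{\|v_k\|\le1}\ \Big\{\sum_{k<T}\langle v_k,\bar g_k\rangle+\sum_{k=1}^{T-1}\langle v_k-v_{k-1},z_k\rangle\Big\} .$$
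Add $\sqrt8\,\|z\|_2$. The resulting function is convex in $z$ and linear in $v$, which ranges over a compact convex set, so the minimum and the maximum can be exchanged. The infimum of the terms containing $z$ is $0$ if $\sum_k\|v_k-v_{k-1}\|^2\le8$, and $-\infty$ otherwise. ∎

**Lemma B.2 (A worst-case linear dynamics).** If $p\ge2$, there are orthogonal projections $P_k$ such that the recursion $x_0=0$, $x_{k+1}=cP_kx_k+g_k$ satisfies $\|x_T\|\ge M(g)/\gamma_p$.

*Proof.* Take an optimal $v$ in Lemma B.1. Some coordinate $j$ contributes at most $M(g)/p$ to the objective. Set this coordinate of every $v_k$ to zero. The constraints still hold, and the objective is at least $(1-1/p)M(g)$.

We use the freed coordinate to make each increment orthogonal to the current vector. Define $\omega_k=v_k+t_ke_j$ by
$$t_0^2=1+\sqrt8-\|v_0\|^2,\qquad t_{k+1}=t_k-\langle v_k,v_{k+1}-v_k\rangle/t_k .$$
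Then $\langle\omega_k,\omega_{k+1}-\omega_k\rangle=0$, so
$$\|\omega_{k+1}\|^2=\|\omega_k\|^2+\|\omega_{k+1}-\omega_k\|^2 .$$
The norms are nondecreasing, so $t_k^2\ge\sqrt8$ and the recursion is well defined. It follows that $\|\omega_{k+1}-\omega_k\|^2\le(1+1/\sqrt8)\|v_{k+1}-v_k\|^2$. Therefore
$$\|\omega_{T-1}\|^2\le1+\sqrt8+8(1+1/\sqrt8)=(1+\sqrt8)^2 .$$
Changing the sign of $t_0$ changes the sign of every $t_k$. Choose it so that $\sum_kt_k\langle e_j,\bar g_k\rangle\ge0$.

Let $P_0=\mathrm{Id}$, and for $k\ge1$ let $P_k$ project onto the line spanned by $\omega_{k-1}$. Then $P_k\omega_k=\omega_{k-1}$, so
$$\langle\omega_k,x_{k+1}\rangle=c\langle\omega_{k-1},x_k\rangle+\langle\omega_k,g_k\rangle .$$
Unrolling gives $\langle\omega_{T-1},x_T\rangle=\sum_k\langle\omega_k,\bar g_k\rangle\ge(1-1/p)M(g)$. Cauchy–Schwarz concludes. ∎

The vector $e=P_kx_k$ satisfies $\|e\|^2=\langle e,x_k\rangle$. The induction of Appendix A.1 therefore applies to $x_k$ and gives $\|x_T\|\le C_T$. This proves part (i).

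### B.2 Realization by Convex Objectives

The same objective is used at many steps, so we must implant the projections of Lemma B.2 at different points of one convex function.

**Lemma B.3 (Prescribing a Hessian).** Let $F$ be $C^2$. Suppose that $H_0=\nabla^2F(a)$ and a symmetric matrix $H$ both have spectrum in $(m,L)$. For every small enough $\rho>0$, there is a $C^2$ function $\tilde F$ such that:

- $\tilde F=F$ outside the ball of radius $\rho$ around $a$;
- $\nabla\tilde F(a)=\nabla F(a)$ and $\nabla^2\tilde F(a)=H$;
- $\nabla^2\tilde F$ has spectrum in $(m,L)$ on the closed ball.

*Proof.* Take $a=0$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\Lambda\ge1$, set
$$\chi(x)=\psi\Big(\tfrac1\Lambda\log\tfrac\rho{\|x\|}\Big),\qquad\tilde F(x)=F(x)+\tfrac12\chi(x)\,x^\top(H-H_0)x .$$
The function $\chi$ equals 1 near the origin and 0 outside the ball, which gives the first two properties. Uniformly in $\rho$, we have $\|\nabla\chi\|=O(1/(\Lambda\|x\|))$ and $\|\nabla^2\chi\|=O(1/(\Lambda\|x\|^2))$. Hence
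$$\nabla^2\tilde F=(1-\chi)H_0+\chi H+(\nabla^2F-H_0)+O(1/\Lambda).$$
The convex combination has spectrum in a fixed compact subset of $(m,L)$. The other two terms are arbitrarily small on the ball when $\rho$ is small and $\Lambda$ is large. ∎

**Proof of part (ii).** Translate so that $\theta_0=0$. Write $\lambda_k=F_k-f_k$ for the sum of the deleted losses in batch $B_k$.

*Choice of the linear dynamics.* Choose symmetric matrices $0\prec J_k\prec c\,\mathrm{Id}$ close to $cP_k$ for $k<T$. For $k\ge T$, let $J_k=c'\,\mathrm{Id}$ with $c'<c$ close to $c$. Let $x_0=0$ and $x_{k+1}=J_kx_k+g_k$ for $k<T$. By Lemma B.2, the hypothesis on $\sigma$ and continuity, we can ensure that
$$\frac{c'^K\|x_T\|}{\sigma\sqrt{2\eta\sum_{j<K}c'^{2j}}}>\mu_\star. \tag{7}$$

*Modification of the objectives.* The iterates $\vartheta_k$ are distinct, so we can apply Lemma B.3 in disjoint balls around them. We modify each batch objective at the iterates where it is used, so that $\mathrm{Id}-\eta\nabla^2\tilde F_k(\vartheta_k)=J_k$. The gradients at these points do not change, so gradient descent on $(\tilde F_k)$ still follows $(\vartheta_k)$.

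For small $\tau>0$, consider the instance $(\tilde F_k,\ \tilde F_k-\tau\lambda_k)$, whose history is $\tau g$. It satisfies Assumption 3.1. Indeed, outside the balls the retain objective is $(1-\tau)F_k+\tau f_k$, and on the closed balls the Hessian bounds of $\tilde F_k$ are strict.

*The limit $\tau\to0$.* Unlearn at level $\tau\sigma$ and fix the noise vectors. By differentiability and induction on $k$, the rescaled retraining path $(\theta'_k-\vartheta_k)/\tau$ converges to the solution of
$$X_0=0,\qquad X_{k+1}=J_kX_k+\eta\nabla\lambda_k(\vartheta_k)+\mathbf 1_{\{k\ge T\}}\sqrt{2\eta}\,\sigma\xi_k .$$
In particular, $X_T=x_T$. For $k\ge T$, the rescaled actual path converges to the solution of the same recursion started from $0$ at time $T$.

The two limits at time $T+K$ are Gaussian with a common isotropic covariance. Their standardized distance is the left side of (7). Some half-space therefore violates Definition 3.2 strictly in the limit. Its boundary has probability zero, so the corresponding half-space violates the definition for all small $\tau$.

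*Rescaling.* Fix such a $\tau$ and replace each objective $F$ of this instance by $\theta\mapsto\tau^{-2}F(\tau\theta)$. This preserves convexity and the Hessian bounds. It multiplies the trajectories, the history and the noise level by $1/\tau$. The new instance has history $g$ and fails at level $\sigma$. ∎

If every batch retains a point, this instance comes from a dataset: share each retain objective equally among the retained points of its batch.

### B.3 Corrections Computed from the History

Suppose that a vector $a(g)$ is added to $\theta_T$ on the deletion side before fine-tuning. The proof above then applies with $x_T-a(g)$ in place of $x_T$ in (7).

In Lemma B.2, replace the last projection first by $0$ and then by $\mathrm{Id}$. The two resulting endpoints differ by $cx_{T-1}$, whose norm is at least $M(g)/\gamma_p-\|g_{T-1}\|$. One of them is at least half this distance from $a(g)$. This gives the bound stated in Section 4.2.

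## C Proof of Theorem 4.3

### C.1 A Multiscale Form of the Denoised Length

By Lemma B.1, appending zeros to $\bar g$ does not change $M$. We may thus assume that $T+1$ is a power of two.

For a dyadic interval $J\subseteq\{0,\dots,T\}$, let $G_J$ be the mean of $G$ on $J$. A *pair* $\pi=(J,J')$ consists of two adjacent dyadic intervals of the same length $w_\pi$; they need not be siblings. Set $a_\pi=a_\pi(G):=G_{J'}-G_J$ and
$$\Psi(g):=\sum_\pi\frac1{w_\pi}\min\{w_\pi^2\|a_\pi\|^2,\,1\}.$$
Give each interval $J$ the *weight* $1/|J|$. The dyadic intervals containing $J$ have total weight less than $2/|J|$.

**Lemma C.1.** (a) If $M(g)\le1$, then $\Psi(g)\le32M(g)$. (b) If $\Psi(g)<1$, then $M(g)\le67$.

*Proof of (a).* Write $G=Y+z$ with $Y$ optimal in (2). Then
$$\Psi(g)\le2\sum_\pi\frac1{w_\pi}\min\{w_\pi^2\|a_\pi(Y)\|^2,1\}+2\sum_\pi w_\pi\|a_\pi(z)\|^2. \tag{8}$$

For the first sum, let $\nu(J)=\sum_{k\in J,\,k<T}\|Y_{k+1}-Y_k\|$, so that $\|a_\pi(Y)\|\le\nu(J)+\nu(J')$. Fix $t>0$. If $w_\pi\|a_\pi(Y)\|>t$, then a member of $\pi$ satisfies $|J|\nu(J)>t/2$.

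The minimal intervals with this property are disjoint, so their total weight is at most $2\operatorname{len}(Y)/t$. Every interval with the property contains a minimal one, so all of them together have weight at most $4\operatorname{len}(Y)/t$. Each interval belongs to at most two pairs. Hence
$$\sum_{\pi:\ w_\pi\|a_\pi(Y)\|>t}\frac1{w_\pi}\le\frac{8\operatorname{len}(Y)}t .$$
Integrating against $2t\,dt$ on $[0,1]$ bounds the first sum in (8) by $16\operatorname{len}(Y)$.

For the second sum, use the orthogonal Haar decomposition $z=\text{constant}+\sum_lD_l$. Here $D_l$ is constant on dyadic intervals of length $2^l$ and has mean zero on those of length $2^{l+1}$. Let $w_\pi=2^j$. If $j>l$, then $a_\pi(D_l)=0$. If $j\le l$, the nonzero values of $a_\pi(D_l)$ are the jumps of $D_l$, so
$$\sum_{\pi:\ w_\pi=2^j}w_\pi\|a_\pi(D_l)\|^2\le4\cdot2^{j-l}\|D_l\|_2^2 .$$
By Minkowski's inequality and Young's convolution inequality, the second sum in (8) is at most
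$$\sum_j\Big(\sum_{l\ge j}2\cdot2^{(j-l)/2}\|D_l\|_2\Big)^2\le\frac{4\|z\|_2^2}{(1-2^{-1/2})^2}\le48\|z\|_2^2 .$$
Since $\sqrt8\|z\|_2\le1$, we obtain $\Psi(g)\le32\operatorname{len}(Y)+12(\sqrt8\|z\|_2)^2\le32M(g)$.

*Proof of (b).* Call a pair *heavy* if $w_\pi\|a_\pi\|>1$, and *light* otherwise. A heavy pair contributes $1/w_\pi$ to $\Psi(g)<1$, so no pair of singletons is heavy.

Call a dyadic interval *rough* if it contains a member of a heavy pair. The rough intervals have total weight at most $4\Psi(g)<4$. The maximal non-rough intervals, which we call *leaves*, partition $\{0,\dots,T\}$. If there are several leaves, each has a rough parent, so their total weight is less than 16.

Let $Y$ equal $G_J$ on each leaf $J$. All sibling pairs inside a leaf are light. The Haar expansion on each leaf therefore gives
$$\|G-Y\|_2^2=\sum_{\text{sibling pairs inside leaves}}\tfrac12w_\pi\|a_\pi\|^2<\tfrac12 .$$

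Next, take adjacent leaves $J_1,J_2$ with $|J_1|\le|J_2|$. Let $J'\subseteq J_2$ be the dyadic interval of length $|J_1|$ next to $J_1$. The pair formed by $J_1$ and $J'$ is light, so $\|G_{J_1}-G_{J'}\|\le1/|J_1|$. For a dyadic $J\subsetneq J_2$, the means on $J$ and on its parent differ by at most $1/(2|J|)$. Summing from $J'$ up to $J_2$ gives $\|G_{J'}-G_{J_2}\|\le1/|J_1|$.

The jump of $Y$ between the two leaves is thus at most $2/|J_1|$. Each leaf has at most two neighbors, so $\operatorname{len}(Y)\le4\cdot16=64$.

Finally, reset the endpoints of $Y$ to $G_0$ and $G_T$. This adds at most $\sqrt2\,\|G-Y\|_2\le1$ to the length and does not increase the distance to $G$. Hence $M(g)\le64+1+2=67$. ∎

### C.2 The Sketch

For each pair, draw independent $X_\pi\sim\mathrm{Bernoulli}(1/w_\pi)$ and $\xi_\pi\sim\mathcal N(0,\mathrm{Id})$. Set
$$Z(g):=\sum_\pi X_\pi w_\pi\langle\xi_\pi,a_\pi\rangle .$$
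Each $a_\pi$ is a fixed linear combination of the $\bar g_k$. Therefore $Z(g)=\sum_k\langle\zeta_k,\bar g_k\rangle$ for vectors $\zeta_k$ that do not depend on the data, and $Z(g)=\sum_{i\in I}Z_i$.

Given $(X_\pi)$, the variable $Z(g)$ is a centered Gaussian with variance $V=\sum_\pi X_\pi w_\pi^2\|a_\pi\|^2$. Consequently,
$$\mathbb P(|Z(g)|>1)\le\mathbb E\min\{V,1\}\le\Psi(g). \tag{9}$$
Using $1-e^{-x/2}\ge0.39\min\{x,1\}$, we also have
$$\mathbb E\cos Z(g)=\prod_\pi\Big(1-\frac{1-e^{-w_\pi^2\|a_\pi\|^2/2}}{w_\pi}\Big)\le e^{-0.39\,\Psi(g)}. \tag{10}$$

The case $g=0$ is trivial, so let $M=M(g)>0$. Apply (9) and Lemma C.1(a) to $g/(640M)$:
$$\mathbb P(|Z(g)|>640M)\le0.05 .$$
For $g'=68g/M$, Lemma C.1(b) gives $\Psi(g')\ge1$. By (10),
$$0.32\le\mathbb E[1-\cos Z(g')]\le\tfrac1{32}+2\,\mathbb P(|Z(g')|>\tfrac14).$$
It follows that
$$\mathbb P(|Z(g)|>M/272)\ge0.14 .$$

Take $Q$ independent copies of the sketch, where $Q$ is a multiple of 10. Let $\widehat M$ be 272 times the $(Q/10)$-th largest of their absolute values. By Hoeffding's inequality, each of the events $\widehat M<M$ and $\widehat M>272\cdot640\,M$ has probability at most $e^{-2(0.04)^2Q}$. It suffices to take $Q\ge313\log(2/\delta_s)$.

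Given the sketch, on the event $\widehat M\ge M$, Theorem 4.1 and Lemma 3.3 give the $(\varepsilon,\delta)$ inequality. Averaging over the sketch adds at most $\delta_s$. ∎

## D Proofs for Section 5

We use the following consequence of (4). Let $w\le\sqrt T$, and suppose that every sum of at most $w$ consecutive terms $\bar g_k$ has second moment at most $s^2$. Then
$$\mathbb E\,M(g)\le\big(\lceil T/w\rceil+\sqrt{8T}\big)s\le(2+\sqrt8)\,sT/w. \tag{11}$$
We also use $\lfloor\sqrt T\rfloor\ge\sqrt T/2$ and $(2+\sqrt8)\sqrt2<7$.

**Proof of Proposition 5.1.** (i) Use the sequence $\min\{1,\sqrt{8/\Theta}\}\,v_k$ in Lemma B.1.

(ii) We have $G_T=0$ and $\|G_k\|\le w$. The choices $Y=0$ and $Y=G$ give the upper bound. For the lower bound, take
$$v_k=a\sin\big(\pi(k+\tfrac12)/w\big)\,e,\qquad a=\min\Big\{1,\frac{\sqrt8\,w}{\pi\sqrt T}\Big\}.$$
This sequence is feasible in Lemma B.1, because $\|v_k-v_{k-1}\|\le a\pi/w$. Its value is
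$$\frac{aT}{w\sin(\pi/2w)}\ge\frac{2aT}\pi\ge\tfrac12\min\{T,w\sqrt T\}.$$

(iii) Let $w=\lfloor\sqrt T\rfloor$. The upper bound is (11) with $s=\sqrt w$. For the lower bound, take
$$v_k=w^{-1/2}\sum_{j<T}\big(1-|j-k|/w\big)_+\,g_j .$$
Then $\|v_k\|\le1$ and $\|v_k-v_{k-1}\|^2\le2/w^2\le8/T$, so the sequence is feasible. Its value is $T/\sqrt w\ge T^{3/4}$. ∎

**Proof of Corollary 5.2.** (i) Apply (4) with $w=n_b$. Each point appears once per epoch, so $\|G_k-G_{w\lfloor k/w\rfloor}\|\le R\Delta\,c^{T-k}$. Moreover, $\sum_{k<T}c^{2(T-k)}\le\min\{T,L/m\}$.

(ii) The training trajectory does not depend on the forget set. We can thus write $g=\frac Rng^{\rm all}+\tilde g$ with $\tilde g$ centered. Let $w=\min\{n_b,\lfloor\sqrt T\rfloor\}$ and $b=n/n_b$. A sum of at most $w$ consecutive terms of $\tilde g$ involves at most $wb$ points, each of them once. By independence, its second moment is at most $s^2=Rw\Delta^2/n_b$. Theorem 4.1, the triangle inequality for $M$ and (11) give the upper bound.

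For the lower bound, a batch contains exactly one deleted point with probability
$$\frac R{n_b}\Big(1-\frac Rn\Big)^{b-1}\ge\frac R{3n_b},$$
since $R/n\le1/b$. On this event, $\|g_k\|\ge\underline\Delta$. Summing over the $En_b$ steps concludes. ∎
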